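# Reward-Free State Augmentation for Reinforcement Learning with CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies for Conditional Value-at-Risk (CVaR) act on an augmented state that records a remaining budget. The budget is computed from the reward, so even in reward-free reinforcement learning (RL) the augmented MDP is rebuilt for every task. We ask whether one augmentation, fixed before the reward is known, can serve all rewards, and we determine its size. With $S$ states, horizon $H$, risk tolerance $\tau\le 1/2$ and accuracy $\epsilon$ at most a small multiple of $H$,
$$\Theta\Big(\min\Big\{H,\ \frac{H^2\log(1/\tau)}{\epsilon^2}\Big\}\log S\Big)$$
bits are necessary and sufficient. An optimal augmentation stores the states visited at equally spaced checkpoints. It records neither rewards nor actions, and it admits polynomial-time planning. We also identify a threshold for compression: if $\epsilon=o(\sqrt H)$ and $S,H\to\infty$, then $(1-o(1))H\log S$ bits are needed, as many as for the entire state trajectory. Finally, allowing the memory update to consult the reward $Q$ times per episode divides the optimal size by a factor of order $Q+1$, up to an additive logarithmic term.

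## 1. Introduction

Reward-free RL separates learning about an environment from solving a task in it (Jin et al., 2020). An agent explores once and then plans for any reward it is given. Ni et al. (2024) extended this framework to CVaR, the mean of the worst $\tau$-fraction of returns, and showed that one dataset supports near-optimal planning for all rewards.

One part of their framework still depends on the reward. Optimal CVaR policies use the history, and the planner makes them Markovian by adding the budget $b_{h+1}=b_h-r_h$ of Bäuerle & Ott (2011) to the state. In risk-neutral RL, all tasks share a state representation and differ only in the policy. With CVaR, the dynamics of the representation change with the task. This matters whenever a history encoder is built once and then reused.

The existing augmentations all have this feature. They include the discretized budgets of Bastani et al. (2022), Wang et al. (2023) and Ni et al. (2024), and the recent reformulations of Muni et al. (2026) and Chávez & Li (2026). The risk-level augmentation of Chow et al. (2015) is also updated through reward-dependent quantities, and it can be suboptimal (Hau et al., 2023). The distributional successor measure of Wiltzer et al. (2024) is independent of the reward, but it evaluates a fixed policy. For control, we know of no earlier reward-independent guarantee that improves on storing the history, and of no lower bound. We therefore ask:

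*How much must an agent remember about its trajectory, without knowing the reward, to act near-optimally for CVaR under every reward?*

**Contribution:** For $\tau\le1/2$, let $k$ be of order $\min\{H,H^2\log(1/\tau)/\epsilon^2\}$. The formal results cover all $\tau\in(0,1)$.

1. The states at $O(k)$ fixed times form a sufficient memory for every transition kernel and every reward. A policy on this memory can be computed in polynomial time (Theorem 4.1).
2. Any reward-free memory needs $\Omega(k\log S)$ bits. This holds even if it is randomized, designed for the true kernel, and initialized by a planner who knows the reward (Theorem 5.1).
3. With $Q$ reward-dependent updates, both bounds become $k\log S/(Q+1)$, up to an additive logarithm. This interpolates between reward-free memory and the usual budget.
4. At high accuracy, the trivial bound $H\log S$ is optimal, including its leading constant (Theorem 5.2).

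**Challenges:** 1). Checkpoint states do not determine the reward collected between them. Our policy instead promises an *expected* reward for each block and tracks its promises. Block policies have been used for stochastic knapsack problems (Bhalgat et al., 2011; Li & Yuan, 2013), where the policy observes the accumulated size. Here the accumulated reward is never observed.

2). The lower bound is related to the communication complexity of estimating inner products (Chakrabarti & Regev, 2012), including the $\epsilon^{-2}\log(1/\delta)$ one-way bounds of Jayram & Woodruff (2013). Our setting additionally requires a bound on a one-sided CVaR loss, the factor $\log S$, and control of the reward information that enters through initialization and queries. We obtain these by resampling the trajectory given the memory and applying Sudakov minoration.

**Outline:** Sections 2 and 3 set up the problem. Section 4 gives the augmentation and its planner, Section 5 gives the lower bounds, and Section 6 concludes. Full proofs are in the appendices.

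## 2. Preliminaries

We use the tabular model of Ni et al. (2024). An MDP has $S$ states, $A$ actions, horizon $H$, kernels $\mathbb P_h(\cdot|s,a)$, deterministic rewards $r_h(s,a)\in[0,1]$ and a fixed initial state $s_1$. Its return is $R=\sum_{h=1}^H r_h(s_h,a_h)$. We write $\log$ for the base-two logarithm.

For a bounded random variable $Z$ with quantile function $F_Z^{-1}$,
$$\mathrm{CVaR}_\tau(Z)=\frac1\tau\int_0^\tau F_Z^{-1}(u)\,du=\max_b\big\{b-\tau^{-1}\mathbb E(b-Z)^+\big\},\tag{1}$$
and a $\tau$-quantile attains the maximum. CVaR is monotone, translation equivariant and superadditive (Rockafellar & Uryasev, 2000; Acerbi & Tasche, 2002). The deviation
$$\mathrm{Dev}_\tau(Z)=\mathbb EZ-\mathrm{CVaR}_\tau(Z)$$
is nonnegative and nonincreasing in $\tau$. A policy is *$\epsilon$-optimal* if its $\mathrm{CVaR}_\tau(R)$ is within $\epsilon$ of the optimum over all randomized history-dependent policies.

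**Notation:** For $\tau\in(0,1)$ and $\epsilon>0$, let $\bar\tau=\min\{\tau,1-\tau\}$ and
$$\alpha=\frac{(1-\tau)H}{\epsilon},\qquad \ell=\min\Big\{H,\log\frac1{\bar\tau}\Big\},\qquad k=\min\{H,\alpha^2\ell\}.\tag{2}$$
Note that $\ell\ge1$. We set $\chi=1$ if $\tau\le1/2$ and $\chi=-1$ otherwise.

## 3. Problem Statement

We separate what is fixed before the reward is known from what the planner chooses afterwards.

**Definition 3.1.** (Augmentation and controller) An *augmentation* is a finite set $\mathcal W$ together with update kernels $U_h(\cdot|w,s,a)$ on $\mathcal W\cup\{?\}$. A *controller* for it consists of a law for $w_1$, a policy $\rho_h(\cdot|s,w)$, and answer kernels $\omega_h(\cdot|w,s,a)$ on $\mathcal W$.

At step $h$, the agent plays $a_h\sim\rho_h(\cdot|s_h,w_h)$ and draws $w_{h+1}$ from $U_h(\cdot|w_h,s_h,a_h)$. The outcome "?" is called a *query*. In that case $w_{h+1}$ is drawn from $\omega_h(\cdot|w_h,s_h,a_h)$ instead. A *$Q$-query controller* makes at most $Q$ queries almost surely, whichever sequence of states and actions is fed to the memory.

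**Definition 3.2.** (Sufficiency) An augmentation is *$(\epsilon,Q)$-sufficient* for $(\mathbb P,\tau)$ if, for every reward $r$, it has an $\epsilon$-optimal $Q$-query controller. The *memory complexity* is
$$B_Q=\max_{\mathbb P}\ \min\big\{\log|\mathcal W|:\ (\mathcal W,U)\text{ is }(\epsilon,Q)\text{-sufficient for }(\mathbb P,\tau)\big\}.$$

The augmentation may depend on $\mathbb P$, $\tau$ and $\epsilon$. Only the controller may depend on $r$.

Our main case is $Q=0$. The pairs $(s_h,w_h)$ then form one augmented MDP shared by all rewards. The planner returns a Markov policy and an initial memory, just as the planner of Ni et al. (2024) returns a policy and an initial budget. At the other extreme, their discretized budget makes a query at every step and uses $O(\log(H/\epsilon\tau))$ bits.

## 4. Main Results

### 4.1. Checkpoint Augmentation

Let
$$n=\min\{H,\lceil256\alpha^2\ell\rceil\}.$$
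Split the horizon into $n$ nonempty blocks of length at most $\lceil H/n\rceil$, starting at times $1=t_1<\dots<t_n$, and put $t_{n+1}=H+1$. The *checkpoint augmentation* appends $s_{t_j}$ to a list at step $t_j$ and does nothing at other steps.

**Theorem 4.1.** (Upper bound) *For every $\mathbb P$, the checkpoint augmentation is $(\epsilon,0)$-sufficient, so*
$$B_0\le n\log S.$$
*For every $Q\ge1$,*
$$B_Q\le\Big\lceil\frac n{Q+1}\Big\rceil\log S+\log\Big(1+\frac{2nH}\epsilon\Big).\tag{3}$$
*The controllers can be computed and executed in time polynomial in $S,A,H$ and $1/\epsilon$. If $\alpha\ge1$, then $n\le257k$.*

*Proof.* See Appendix A. □

The number of actions does not appear in these bounds. If $\epsilon$ is a fixed fraction of $H$, the number of checkpoints is bounded independently of the horizon.

### 4.2. Planning Phase

Let $\sigma$ be a randomized Markov policy for block $j$. Starting the block in state $s$, write $\mu_j(s,\sigma)$ for its expected reward and $p_j(\cdot|s,\sigma)$ for the law of $s_{t_{j+1}}$. When $n=H$, we restrict $\sigma$ to single deterministic actions. Let $\eta=\epsilon/(2n)$ and $\mathcal B=\eta\mathbb Z\cap[0,H]$.

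---

**Algorithm 1** CVaR-CHECKPOINT

**Input:** $\mathbb P$, $r$, $\tau$, $\epsilon$.

1. Set $V_{n+1}(s,b)=b$ for all $s$ and all $b\in\mathcal B$.
2. For $j=n,\dots,1$ and all $(s,b)$, compute
$$V_j(s,b)=\min_{g\in\mathcal B,\ \sigma:\ \mu_j(s,\sigma)\ge g}\ \sum_{s'}p_j(s'|s,\sigma)\,V_{j+1}\big(s',(b-g)^+\big),\tag{4}$$
and record a minimizer $(g_j(s,b),\sigma_j(s,b))$.
3. Choose $b_1\in\mathcal B$ maximizing $b-\tau^{-1}V_1(s_1,b)$.

**Output:** the policy that follows $\sigma_j(s_{t_j},b_j)$ in block $j$, where $b_{j+1}=(b_j-g_j(s_{t_j},b_j))^+$.

---

We call $g_j$ the *promise* for block $j$. The budget $b_j$ is a function of the earlier checkpoints, so the policy can recompute it from memory. The actual rewards differ from their conditional means by martingale noise, which costs $O((1-\tau)H\sqrt{\ell/n})$ in CVaR.

The augmentation does not depend on $\mathbb P$, so it can be fixed before exploration begins.

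**Corollary 4.2.** *Explore with CVaR-RF-UCRL (Ni et al., 2024), and run Algorithm 1 on the empirical kernel with accuracy $\epsilon/3$. With probability at least $1-\delta$, the resulting checkpoint policies are $\epsilon$-optimal for all rewards simultaneously.*

*Proof.* See Appendix A.3. □

### 4.3. Adaptability to Varying Risk Tolerances

**Proposition 4.3.** *The augmentations of Theorem 4.1 built for $\tau$ remain sufficient for every $\tau'\in[\tau,1)$.*

*Proof.* The error bound in Appendix A depends on $\tau$ only through $(1-\tau)\sqrt\ell$. This is clearly nonincreasing on $(0,1/2]$. It is also nonincreasing on $[1/2,1)$, because $u^2\min\{H,\log(1/u)\}$ increases on $(0,1/2]$. □

## 5. Lower Bound

Checkpoints are optimal in the worst case, up to a universal constant.

**Theorem 5.1.** *There are universal constants $c,C>0$ such that, if $S\ge3$, $A\ge2$, $\alpha\ge C$ and $Q+1\le k/C$, then*
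$$B_Q\ \ge\ c\,\frac{k\log S}{Q+1}.$$
*In particular, $B_0=\Theta(k\log S)$ once $\alpha$ and $H$ exceed a universal constant.*

**Theorem 5.2.** (Incompressibility) *For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, if $A\ge2$, $\min\{S,H\}\ge C_\gamma$ and $\alpha^2\ell\ge C_\gamma H$, then*
$$(1-\gamma)H\log S\le B_0\le H\log S.$$

*Proof Sketch.* The agent passes through a sequence of random states and then faces a stopping decision. We design this decision so that near-optimal CVaR requires an accurate estimate of the reward already collected. A small memory is consistent with many trajectories that are far apart. Under a random reward table, Sudakov minoration shows that their returns are widely spread. The spread is concentrated enough that one table works for all initial memory values at once. We can therefore apply the argument separately to each segment of the trajectory that contains no query. Appendix B gives the full proofs. □

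Theorems 4.1 and 5.2 locate a threshold at $\epsilon_*=(1-\tau)\sqrt{H\ell}$. As $S,H\to\infty$ with $A\ge2$,
$$\frac{B_0}{H\log S}\longrightarrow\begin{cases}1&\text{if }\epsilon/\epsilon_*\to0,\\ 0&\text{if }\epsilon/\epsilon_*\to\infty.\end{cases}$$
For fixed $\epsilon$ and $\tau$, an update rule that knows the reward needs $O(\log H)$ bits. A reward-free rule needs as many bits as the whole state trajectory, to first order.

## 6. Conclusion

We have determined the size of a reward-free augmented state for CVaR, together with its trade-off against reward queries. Equally spaced checkpoints attain the optimal order and can be combined with existing reward-free exploration.

The lower bounds are worst-case statements for the model with time-dependent kernels and rewards. For $Q\ge1$, they match (3) up to its additive logarithmic term. We have not determined the optimal reward-free memory for an individual kernel or a restricted class of rewards.

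## A. Proof of Upper Bound

### A.1. Accuracy of Algorithm 1

Fix any policy. Let $R_j$ be the reward of block $j$, and let $\mathcal F_j$ be the history through $s_{t_j}$. When $n=H$, include $a_{t_j}$ in $\mathcal F_j$. Put $\bar R=\sum_j\mathbb E[R_j|\mathcal F_j]$. We claim that
$$|\mathrm{CVaR}_\tau(R)-\mathrm{CVaR}_\tau(\bar R)|\le\epsilon/4.\tag{5}$$
If $n=H$, then $R=\bar R$. Otherwise $R-\bar R$ is a sum of $n$ martingale differences, each with conditional range at most $2H/n$. Parts (i) and (iv) of Lemma C.1 give
$$\mathrm{Dev}_\tau\big(\pm(R-\bar R)\big)\le4(1-\tau)H\sqrt{\ell/n}\le\epsilon/4.$$
Superadditivity now yields (5).

Let $v=b_1-\tau^{-1}V_1(s_1,b_1)$ be the value found by the algorithm.

*The output policy nearly attains $v$.* Let $G$ be the sum of its promises. Then $b_{n+1}=(b_1-G)^+$, so (4) gives $V_1(s_1,b_1)=\mathbb E(b_1-G)^+$. By (1), $\mathrm{CVaR}_\tau(G)\ge v$. The constraint in (4) ensures $\bar R\ge G$. Hence, by (5),
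$$\mathrm{CVaR}_\tau(R)\ge v-\epsilon/4.\tag{6}$$

*No policy does much better than $v$.* For an arbitrary policy, let $g_j$ be $\mathbb E[R_j|\mathcal F_j]$ rounded down to $\mathcal B$, and let $G=\sum_jg_j$. Then $G\in\mathcal B$ and $G\ge\bar R-n\eta$.

Conditionally on $\mathcal F_j$, some randomized Markov policy $\sigma$ has the same state–action marginals throughout block $j$ (Derman & Strauch, 1966). When $n=H$, take $\sigma=a_{t_j}$. In both cases $\sigma$ reproduces the conditional mean of $R_j$ and the conditional law of $s_{t_{j+1}}$, so $(g_j,\sigma)$ is feasible in (4).

For $b\in\mathcal B$, set $b'_j=(b-\sum_{i<j}g_i)^+$. Since $b'_{j+1}$ is $\mathcal F_j$-measurable,
$$V_j(s_{t_j},b'_j)\le\mathbb E\big[V_{j+1}(s_{t_{j+1}},b'_{j+1})\,\big|\,\mathcal F_j\big].$$
Iterating gives $V_1(s_1,b)\le\mathbb E(b-G)^+$. Choosing $b\in\mathcal B$ to be a $\tau$-quantile of $G$ shows that $v\ge\mathrm{CVaR}_\tau(G)$. By (5), the arbitrary policy satisfies
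$$\mathrm{CVaR}_\tau(R)\le v+n\eta+\epsilon/4=v+3\epsilon/4.$$
Together with (6), this proves that the output is $\epsilon$-optimal.

### A.2. Proof of Theorem 4.1

During block $j$, the policy depends only on the current state, $s_{t_j}$ and $b_j$. The budget $b_j$ is determined by the constant $b_1$ and the earlier checkpoints. The policy is therefore Markovian on the checkpoint augmentation. The length of the list is determined by $h$, so $S^n$ memory values suffice.

For $Q\ge1$, arrange the blocks in at most $Q+1$ consecutive groups, each with at most $\lceil n/(Q+1)\rceil$ blocks. The memory holds the budget at the start of the current group and the checkpoints seen in that group. At the last step of each group except the final one, the update makes a query. The answer writes the new budget and clears the list. Since $|\mathcal B|\le1+2nH/\epsilon$, this gives (3).

For fixed $(j,s,b,g)$, problem (4) is a linear program in the occupancy measure of the block. When $n=H$, it is a minimum over actions. There are at most $nS|\mathcal B|^2$ such problems, and execution needs at most $n$ table lookups per step. Finally, $\alpha\ge1$ implies $\alpha^2\ell\ge1$, so $n\le257k$. □

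### A.3. Proof of Corollary 4.2

We use the following facts from Ni et al. (2024, Section 4.1). With probability at least $1-\delta$, CVaR-RF-UCRL stops after $\tilde O(S^2AH^4/\epsilon^2\tau^2)$ episodes with a kernel $\hat{\mathbb P}$ and functions $E_h$. These satisfy $E_{H+1}=0$, $\max_aE_1(s_1,a)\le\epsilon\tau/3$, and
$$E_h(s,a)\ge\min\Big\{H,\ H\|\hat{\mathbb P}_h(\cdot|s,a)-\mathbb P_h(\cdot|s,a)\|_1+\sum_{s'}\hat{\mathbb P}_h(s'|s,a)\max_{a'}E_{h+1}(s',a')\Big\}.$$

Fix a reward, a history-dependent policy and $b\in[0,H]$. Given a history ending in $(s_h,a_h)$, the conditional expectations of $(b-R)^+\in[0,H]$ under the two kernels differ by at most $E_h(s_h,a_h)$. This follows from the displayed inequality by backward induction. By (1), the CVaR of every policy differs by at most $\epsilon/3$ between the kernels. Two such errors and the planning error add up to $\epsilon$. □

## B. Proof of Lower Bound

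### B.1. The Hard Instance

Let $q=S-1\ge2$. State $0$ is an absorbing sink with zero reward, and states $1,\dots,q$ are called *symbols*. Choose positive integers $\nu,m,T$ and $\beta\in(0,1]$ such that
$$\beta m\nu\le T,\qquad m\nu+3T+2\le H.\tag{7}$$
Rewards are indexed by a table $\theta\in\{\pm1\}^{\nu\times q}$. The kernel does not depend on $\theta$. The first step pays nothing and leads to a uniform symbol. Two stages follow.

**Accumulation stage.** There are $\nu$ periods of $m$ steps. Under action 1, the state throughout period $i$ is $x_i$, where $x=(x_1,\dots,x_\nu)$ is uniform on $[q]^\nu$. Every other action leads to the sink. A step of period $i$ in symbol $z$ pays $\beta(1-\chi\theta_{i,z})/2$. An agent that always plays action 1 collects
$$X=\frac{\beta m}2\big(\nu-\chi Z(x)\big)\in[0,T],\qquad Z(x)=\sum_i\theta_{i,x_i}.$$

**Decision stage.** This stage has $3T+1$ steps and begins in state 1. There, action 1 waits and pays $1/2$, while any other action exits and pays nothing. After $2T$ waits, all actions exit and pay nothing. An exit leads to the sink with probability $\tau/2$. Otherwise it leads to state 2, which is absorbing and pays 1 per step until the stage ends. Any later steps pay nothing.

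Let $y\in\{0,\frac12,\dots,T\}$ be the reward earned by waiting. The total return is $X+y$ if the exit leads to the sink, and $3T+X-y$ otherwise.

**Lemma B.1.** *If an augmentation has an $\epsilon$-optimal $Q$-query controller for this instance, then it has one that always plays action 1 during accumulation. For such a controller, let $x^1,\dots,x^L$, with $L\le2^\ell$, be random vectors such that each $(x^i,y)$ has the law of $(x,y)$. Then*
$$\frac{\beta m}2\Big(\mathbb E\max_{i\le L}Z(x^i)-\mathbb EZ(x)\Big)\le\frac{2H}\alpha+1.\tag{8}$$

*Proof.* Replace the policy by action 1 during accumulation, and couple the two runs until the original first deviates. After that step the original earns nothing, so the new return is at least as large on every path. The query limit is preserved because it holds for all input sequences.

For the new controller, $X+y\le2T\le3T+X-y$, and the outcome of the exit is independent of $(X,y)$. The worst $\tau$-fraction of returns thus consists of the whole sink branch and the worst $u$-fraction of the other branch, where $u=\tau/(2-\tau)$. Therefore
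$$\mathrm{CVaR}_\tau(R)=\tfrac12\mathbb E(X+y)+\tfrac12\big(3T+\mathrm{CVaR}_u(X-y)\big)=\tfrac32T+\mathbb EX-\tfrac12\mathrm{Dev}_u(X-y).$$

The same formula applies to the history-dependent policy with $y=\lfloor2X\rfloor/2$. By Lemma C.1(ii), its deviation is at most $(1-u)/2\le1-\tau$. So $\epsilon$-optimality implies
$$\mathrm{Dev}_u(X-y)\le2\epsilon+1-\tau.$$
Since $u\le\tau$, Lemma C.1(i) gives $\mathrm{Dev}_{\bar\tau}(\chi(X-y))\le2H/\alpha+1$. Now apply Lemma C.1(iii), using $L\le1/\bar\tau$ and $\chi X=\text{const}-\frac{\beta m}2Z(x)$. The common variable $y$ cancels, which gives (8). □

### B.2. One Reward Table for All Initial Memories

In the rest of this appendix, $n$ denotes the number of symbols in a segment. Call a joint law $\Lambda$ of $(x,W)$ *$M$-admissible* if $x\in[q]^n$, every value of $x$ has probability at most $2q^{-n}$, and $W$ takes at most $M$ values.

Let $e(x)\in\{0,1\}^{n\times q}$ have ones exactly at the positions $(i,x_i)$. Draw $W$, and then draw $x^1,\dots,x^N$ independently from the conditional law of $x$ given $W$. Define
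$$\Phi_\Lambda(\theta)=\mathbb E\max_{j\le N}\langle\theta,e(x^j)\rangle-\mathbb E\langle\theta,e(x^1)\rangle.$$

**Lemma B.2.** *There are a universal constant $c_0\in(0,1/2]$ and, for each $\gamma\in(0,1)$, a constant $c_\gamma\in(0,1/2]$ with the following property. Suppose that either*

*(a) $M\le q^{c_0n}$ and $c=c_0$, or*

*(b) $M\le q^{(1-\gamma)n}$, $q\ge1/c_\gamma$ and $c=c_\gamma$.*

*Let $1\le\log N\le cn$. For any family of at most $M$ laws that are $M$-admissible, there is one $\theta\in\{\pm1\}^{n\times q}$ such that*
$$\Phi_\Lambda(\theta)\ge c\sqrt{n\log N}$$
*for every $\Lambda$ in the family.*

*Proof.* Take $\theta$ uniformly at random. It suffices to show that each law fails with probability less than $1/M$. Below, $c'$ denotes positive universal constants that do not depend on $c_0$. We treat (b) first.

*Step 1: the copies are far apart.* Let $\mathcal N(z)$ be the set of points at Hamming distance less than $\kappa n$ from $z$, and let $V_\kappa$ be its uniform measure. Then
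$$\Pr\big(x^2\in\mathcal N(x^1)\big)=\sum_w\sum_z\Pr(x=z|W=w)\Pr\big(W=w,\ x\in\mathcal N(z)\big)\le2MV_\kappa.$$
Hence all pairs are at distance at least $\kappa n$, except with probability at most $N^2MV_\kappa$.

Take $\kappa=\gamma/4$ and $q\ge2^{4/\gamma}$. Then $V_\kappa\le2^nq^{\kappa n-n}\le q^{\gamma n/2-n}$, so $N^2MV_\kappa\le N^24^{-n}\le1/2$.

When the copies are separated, the vectors $e(x^j)$ have pairwise Euclidean distance at least $\sqrt{2\kappa n}$, and Lemma C.2 applies. Otherwise the $\theta$-average of their maximum is still nonnegative. Since $\log N\le n$,
$$\mathbb E_\theta\Phi_\Lambda(\theta)\ge c'\kappa\sqrt{n\log N}.\tag{9}$$

*Step 2: an entropy bound.* We can write
$$\Phi_\Lambda(\theta)=\max_J\langle\theta,v_J\rangle,\qquad v_J=\mathbb Ee(x^J)-\mathbb Ee(x^1),$$
where $J$ ranges over the rules that select an index from $(x^1,\dots,x^N)$.

The law $p$ of any $x^J$, including $x^1$, is at most $2Nq^{-n}$ pointwise. Let $p_i$ be its marginals and let $\phi(t)=t\ln(qt)-t+1/q\ge0$. Subadditivity of entropy gives
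$$\sum_{i,z}\phi(p_i(z))=\sum_i\mathrm{KL}(p_i\|\mathrm{unif})\le\mathrm{KL}(p\|\mathrm{unif})\le\ln(2N).\tag{10}$$

We have $\phi(1/q)=\phi'(1/q)=0$ and $\phi''(t)=1/t$. Therefore
$$\phi(t)\ge\tfrac12\sqrt q\,(t-1/q)^2\quad\text{for }t\le q^{-1/2}.$$
For $t>q^{-1/2}$ and $q\ge e^4$, we have $\phi(t)\ge\frac14t\ln q$. Split the vector $(p_i(z)-1/q)_{i,z}$ according to these two cases. Doing so for both $x^J$ and $x^1$ gives $v_J=v'_J+v''_J$ with
$$\|v'_J\|_2^2\le\frac{8\ln(2N)}{\sqrt q},\qquad\|v''_J\|_1\le\frac{8\ln(2N)}{\ln q}.$$

*Step 3: concentration.* Let $\Phi'(\theta)=\max_J\langle\theta,v'_J\rangle$. On the cube,
$$|\Phi'-\Phi_\Lambda|\le\frac{16\sqrt{n\log N}}{\ln q}.$$
For $q$ large in terms of $\gamma$, this is at most one eighth of the right side of (9). The function $\Phi'$ is convex, and its squared Lipschitz constant is at most $16\log N/\sqrt q$. By Lemma C.3, $\Phi_\Lambda(\theta)$ is at least half the right side of (9), except with probability at most $K\exp(-c'\gamma^2n\sqrt q)$. For large $q$ this is less than $q^{-n}\le1/M$, which proves (b).

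*Part (a).* For $q\ge q_0:=1/c_{1/2}$, the claim follows from (b) whenever $c_0\le c_{1/2}$. So let $q<q_0$. The hypotheses give $M\le q_0^{c_0n}$, $N\le2^{c_0n}$ and $n\ge1/c_0$.

Take $\kappa=1/4$. Hoeffding's inequality gives $V_\kappa\le e^{-n/8}$, so $N^2MV_\kappa\le1/2$ for small $c_0$, and (9) holds. Since $\phi(t)\ge\frac12(t-1/q)^2$ on $[0,1]$, (10) gives $\|v_J\|_2^2\le8\ln(2N)$. Apply Lemma C.3 directly to $\Phi_\Lambda$. The probability that it falls below half the right side of (9) is at most $Ke^{-c'n}$. This is less than $1/M$ for small $c_0$. □

### B.3. Proof of Theorem 5.1

Let $c_1\le1/8$ be a small universal constant, to be chosen before $C$. Set
$$d=4(Q+1),\quad n=\Big\lfloor\frac{c_1k}d\Big\rfloor,\quad\nu=dn,\quad m=\Big\lfloor\frac H{8\nu}\Big\rfloor,\quad T=m\nu,\quad\beta=1.$$
For large $C$, we have $n\ge\max\{1/c_0,\ c_1k/(2d)\}$ and $m\ge H/(16\nu)$, and (7) holds. Suppose that some $(\epsilon,Q)$-sufficient augmentation has $M=|\mathcal W|\le q^{c_0n}$. We derive a contradiction. This proves the theorem, because $\log q\ge\frac12\log S$.

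Divide the accumulation stage into $d$ segments of $n$ periods. Put $\lambda=\min\{\ell,c_0\nu\}\ge1$, and define $N$ by
$$\log N=\max\{1,\lfloor\lambda/d\rfloor\}\le c_0n.$$

*Choosing the reward.* Run the update kernels through segment $j$ from memory $w$, with uniform symbols and action 1. Call $w$ *quiet for $j$* if, with probability at least $1/2$, no query occurs. For quiet $w$, let $\Lambda_{j,w}$ be the joint law of the segment's symbols and the final memory, conditioned on no query. This law is $M$-admissible and depends only on the augmentation.

By Lemma B.2(a), there is a table $\theta^{(j)}$ with
$$\Phi_{\Lambda_{j,w}}(\theta^{(j)})\ge c_0\sqrt{n\log N}\quad\text{for all }w\text{ quiet for }j.$$
Concatenate these tables into $\theta$, and take a controller for this reward as in Lemma B.1.

*Resampling the segments.* Let $W^0,\dots,W^d$ be the memories at the segment boundaries, and let $F_j$ indicate that segment $j$ contains no query. The symbols of segment $j$ and the pair $(F_j,W^j)$ depend on the past only through $W^{j-1}$. Likewise, $y$ depends on the past only through $W^d$. The joint law therefore factorizes. Given $\mathcal G=(W^0,\dots,W^d,F_1,\dots,F_d)$, the $d$ segments and $y$ are mutually independent.

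Given $\mathcal G$, draw $N$ independent copies of each segment, independently of $y$. Any fixed choice of one copy per segment, paired with $y$, has the law of $(x,y)$. Let $Z_j^i$ be the contribution to $Z$ of copy $i$ of segment $j$, and set
$$\Delta_j=\mathbb E\max_{i\le N}Z_j^i-\mathbb EZ_j^1.$$
Every value of $\mathcal G$ contributes a nonnegative amount to $\Delta_j$. Keeping only the event that $W^{j-1}$ is quiet and no query occurs, we obtain
$$\Delta_j\ge\tfrac12\Pr(W^{j-1}\text{ is quiet for }j)\,c_0\sqrt{n\log N}.$$
A start that is not quiet produces a query with probability more than $1/2$. So the expected number of such starts is at most $2Q\le d/2$, and
$$\sum_j\Delta_j\ge\frac{c_0d}4\sqrt{n\log N}.\tag{11}$$

*Combining the segments.* We construct at most $2^\lambda$ trajectories such that
$$\mathbb E\max_iZ(x^i)-\mathbb EZ(x)\ge\frac{c_0}{12}\sqrt{\nu\lambda}.\tag{12}$$

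If $d\le\lambda$, take all $N^d\le2^\lambda$ combinations of copies. The left side of (12) equals $\sum_j\Delta_j$. Since $\log N\ge\lambda/(2d)$, (11) gives (12).

If $d>\lambda$, then $N=2$. Partition the segments into $\lfloor\lambda\rfloor$ groups of size at most $4d/\lambda$. In each group, use either all first copies or all second copies. Given $\mathcal G$, the differences $D_j=Z_j^1-Z_j^2$ are independent and symmetric, and $\mathbb E|D_j|=2\Delta_j$. By Lemma C.4 and the Cauchy–Schwarz inequality, a group $I$ contributes
$$\frac12\mathbb E\Big|\sum_{j\in I}D_j\Big|\ge\frac1{2\sqrt2}\mathbb E\Big(\sum_{j\in I}D_j^2\Big)^{1/2}\ge\frac1{\sqrt{2|I|}}\sum_{j\in I}\Delta_j.$$
Summing over the groups and using (11) gives (12) again.

*The contradiction.* Combine (8) and (12) with $m\ge H/(16\nu)$ and $\nu\le c_1k$:
$$\frac{c_0}{384}\min\Big\{\sqrt{\frac\ell{c_1k}},\ \sqrt{c_0}\Big\}\le\frac2\alpha+\frac1H.$$
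By (2), the right side is at most $3\sqrt{\ell/k}$. It is also at most $3/C$, because $H\ge k\ge C$. The inequality fails once $c_1$ is small and $C$ is large. □

### B.4. Proof of Theorem 5.2

The upper bound is part of Theorem 4.1. For the lower bound, let $\gamma'=\gamma/3$ and use a single segment with
$$\nu=n=\lceil(1-\gamma')H\rceil,\qquad m=1,\qquad\beta=\gamma'/4,\qquad T=\lceil\beta H\rceil.$$
For large $C_\gamma$, condition (7) holds and $q\ge S^{1-\gamma'}$. Suppose that an $(\epsilon,0)$-sufficient augmentation has $M\le S^{(1-\gamma)H}$ values. Since $(1-\gamma')^3\ge1-\gamma$, we have $M\le q^{(1-\gamma')n}$.

Choose $\log N=\lfloor\min\{\ell,c_{\gamma'}n\}\rfloor$. For large $C_\gamma$ this is at least $\max\{1,c_{\gamma'}\ell/4\}$, because $n\ge H/2\ge\ell/2$.

Consider the starting memories from which the segment almost surely contains no query. Each gives an $M$-admissible law of the symbols and the final memory. Apply Lemma B.2(b) with parameter $\gamma'$ to this family to obtain $\theta$, and take a controller for this reward as in Lemma B.1. Since $Q=0$, its memory $W^0$ is almost surely one of these starts.

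Draw $N$ independent copies of $x$ given $(W^0,W^1)$, independently of $y$. Then (8) gives
$$\frac{2H}\alpha+1\ge\frac\beta2\,c_{\gamma'}\sqrt{n\log N}\ge c''_\gamma\sqrt{H\ell},$$
where $c''_\gamma>0$ depends only on $\gamma$. The hypotheses bound the left side by $3\sqrt{H\ell/C_\gamma}$. This is a contradiction for large $C_\gamma$. □

## C. Technical Lemmas

### C.1. Elementary Properties of CVaR

**Lemma C.1.** *Let $Z$ be bounded and let $u\in(0,1)$.*

*(i) $(1-\tau)\,\mathrm{Dev}_{\bar\tau}(\chi Z)\le\mathrm{Dev}_\tau(Z)\le2(1-\tau)\,\mathrm{Dev}_{\bar\tau}(\chi Z)$.*

*(ii) If $Z$ lies in an interval of length $D$, then $\mathrm{Dev}_u(Z)\le(1-u)D$.*

*(iii) If $Z_1,\dots,Z_L$ each have the law of $Z$ and $L\le1/u$, then $\mathrm{Dev}_u(Z)\ge\mathbb EZ-\mathbb E\min_iZ_i$. Independence is not required.*

*(iv) If $Z$ is a sum of $n\le H$ martingale differences, each with conditional range at most $m$, then $\mathrm{Dev}_{\bar\tau}(\pm Z)\le m\sqrt{n\ell}$.*

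*Proof.* Splitting the quantile integral at $u$ gives
$$\mathbb EZ=u\,\mathrm{CVaR}_u(Z)-(1-u)\,\mathrm{CVaR}_{1-u}(-Z).$$
Thus $\mathrm{Dev}_u(Z)$ is $1-u$ times the difference between the upper and lower tail means, which proves (ii). The identity also gives $u\,\mathrm{Dev}_u(Z)=(1-u)\,\mathrm{Dev}_{1-u}(-Z)$. This proves (i) for $\tau>1/2$, and the case $\tau\le1/2$ is immediate.

For (iii), note that $\min_iZ_i\ge b-\sum_i(b-Z_i)^+$ for every $b$. Take expectations and use (1).

For (iv), write $\mathrm{CVaR}_{\bar\tau}(Z)=\mathbb E[\xi Z]$ with a probability density $\xi\le1/\bar\tau$. By Jensen's inequality and Hoeffding's lemma, for every $t>0$,
$$e^{t\,\mathrm{Dev}_{\bar\tau}(Z)}\le\mathbb E[\xi e^{-tZ}]\le\bar\tau^{-1}e^{t^2nm^2/8}.$$
Optimizing over $t$ gives $\mathrm{Dev}_{\bar\tau}(Z)\le m\sqrt{n\ln(1/\bar\tau)/2}$. We also have $\mathrm{Dev}_{\bar\tau}(Z)\le nm\le m\sqrt{nH}$. The same argument applies to $-Z$. □

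### C.2. Auxiliary Lemmas

In these published results, $\theta$ is a vector of independent uniform signs and $K$ is a universal constant.

**Lemma C.2.** (Sudakov minoration for signs; Talagrand, 1993) *If $v_1,\dots,v_N$ satisfy $\|v_i\|_\infty\le1$ and $\|v_i-v_j\|_2\ge a$ for $i\ne j$, then*
$$\mathbb E\max_i\langle\theta,v_i\rangle\ge K^{-1}\min\{a\sqrt{\ln N},\,a^2\}.$$

**Lemma C.3.** (Convex concentration; Talagrand, 1988) *If $f$ is convex and $L$-Lipschitz in the Euclidean norm, then for all $t>0$,*
$$\Pr\big(|f(\theta)-\mathbb Ef(\theta)|\ge t\big)\le K\exp\big(-t^2/(KL^2)\big).$$

**Lemma C.4.** (Khintchine's inequality; Szarek, 1976) *For every vector $v$, $\mathbb E|\langle\theta,v\rangle|\ge\|v\|_2/\sqrt2$.*
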